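# Limits of Collaborative Decoding of Polynomial Codes with Low-Degree Zero Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative decoding of a real Polynomial code with $N$ workers, dimension $K$ and $L$ interleaved rows corrects $\frac{L}{L+1}(N-K)$ Gaussian errors, and reaches $N-K-1$ errors when $L\ge N-K-1$. We prove limits on improving these guarantees for decoders that branch only on whether polynomials of degree at most $d$ in the received values are zero. For $d=O(N-K)$, which covers the collaborative Peterson algorithm, both guarantees are asymptotically optimal as the rate tends to one. With $L$ fixed, a constant-factor gain in the radius needs $2^{\Omega(N-K)}$ tests. With $L\sim x(N-K)$ and $x<1$, correcting $N-K-1$ errors takes $\binom{N}{K+1}^{1-x+o(1)}$ tests. For fixed $L$ and fixed rate $\kappa$, we also find the degree needed to come within $\epsilon N$ of $N-K$ errors with subexponentially many tests. It is $2^{h(\kappa)/(L\epsilon)}N$ up to a factor $O(\epsilon^{-3})$, where $h$ is the binary entropy. The lower bounds hold for every real MDS code and use no complexity assumption.

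## I. Introduction and Main Result

In a Polynomial code [1], each of $N$ workers returns $L$ field elements, and any $K$ correct answers determine the desired matrix product. Suppose that $t$ unknown workers add Gaussian errors to their answers. Dutta *et al.* [2] showed that any $t\le N-K-1$ such errors can be corrected with probability one, by a search through the $\binom Nt$ possible sets of faulty workers. Subramaniam, Heidarzadeh and Narayanan [3] observed that the answers form an interleaved Reed-Solomon code. Using collaborative decoding [4], they replaced the search by linear algebra for
$$t\le t_{\max}\triangleq\frac{L}{L+1}(N-K).$$
This reaches $N-K-1$ errors once $L\ge N-K-1$. We ask whether better algebra can raise the radius or reduce the required $L$.

We study *zero-test decoders*, which branch only on whether a polynomial of degree at most $d$ in the received values vanishes. Computation is free, and only the tests are counted. Exhaustive search is such a decoder with $d=1$, and the collaborative Peterson algorithm of [3] is one with $d\le N-K$. The model excludes comparisons of magnitudes, as in $\ell_1$-minimization, and access to the digits of a number.

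Our results are as follows; Theorem 12 gives the precise statements. The faulty set is uniformly random, and the decoder only has to succeed with probability $1/2$.

- **The radius.** Fix $L$ and $\delta>0$, and let $d=O(N-K)$. At rates close enough to one, correcting $t_{\max}+\delta(N-K)$ errors requires $2^{\Omega(N-K)}$ tests.
- **The number of rows.** Let $t=N-K-1\to\infty$ and $L\le d=O(t)$. If $t=o(N)$ and $L/t\to x<1$, the optimal number of tests is $\binom Nt^{1-x+o(1)}$. At a fixed rate with $L=o(N)$, exhaustive search has the optimal exponent.
- **Fixed redundancy.** Fix $N-K$, $L$, $t\ge t_{\max}$ and $d\ge N-K$. The optimal number of tests is $\Theta(N^{1+(L+1)(t-t_{\max})})$. Thus each further error costs a factor of order $N^{L+1}$.
- **Fixed gap to capacity.** Fix $L$ and the rate $\kappa$, and let $t\approx N-K-\epsilon N$ for a small fixed $\epsilon$. The number of tests falls from $2^{\Omega(N)}$ to $O(N)$ at degree $2^{h(\kappa)/(L\epsilon)}N$, up to a factor $O(\epsilon^{-3})$.
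- **Polynomial degree.** At a fixed rate, tests of polynomial degree cannot improve the exponent of exhaustive search if $L(N-K-t)=o(N/\log N)$. The order $N/\log N$ is best possible.

The upper bounds in the second and third items come from an explicit algorithm. Those in the last two items count tests only, and we do not know how to evaluate those tests efficiently. The lower bounds also hold over large finite fields, with a condition on the characteristic in the first and fourth items.

The closest earlier result is due to Peikert [5], who proved generic-group lower bounds for Reed-Solomon decoding "in the exponent". A generic algorithm can make only linear tests, so his setting corresponds to $d=1$ and excludes even Peterson's algorithm. To our knowledge, no corresponding bound was known for nonlinear tests. Briët *et al.* [6] bound the success of decoders given by a single low-degree polynomial map over a fixed finite field; see also [7]. The NP-hardness results for Reed-Solomon decoding [8], [9] concern worst-case words, with evaluation points chosen by the reduction. Our bounds concern random errors and every choice of evaluation points.

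On the algorithmic side, power decoding appears to reach a relative radius close to $1-\kappa^{L/(L+1)}$ [10]. Brakensiek *et al.* [11] and Jeronimo [12] recently list decoded Reed-Solomon codes over prime fields of polynomial size, in polynomial time, at every fixed gap $\epsilon$ from capacity. The fourth item shows that, over the reals or sufficiently large prime fields, a zero-test decoder with such a guarantee must have $d/N$ exponential in $1/\epsilon$.

The main idea is that a polynomial which vanishes on many error patterns also tells them apart, because its lowest nonvanishing derivatives point to correct workers. Products of these derivatives are linearly independent, and a dimension count limits their number.

## II. Review of Polynomial Codes and Zero-Test Decoders

### A. Notation

We write $[N]=\{1,\dots,N\}$ and denote entry $(l,j)$ of a matrix $\mathbf X$ by $\mathbf X(l,j)$. Logarithms are binary. Throughout, $K\ge1$, $d\ge 1$, $1\le t\le N-K-1$, and
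$$\rho\triangleq N-K-t,\qquad c\triangleq L\rho,\qquad M\triangleq\binom Nt .$$
Since $t-c=(L+1)(t-t_{\max})$, the condition $t\le t_{\max}$ is the same as $t\le c$.

### B. Codes and Error Models

Let $\mathcal C\subseteq\mathbb F^N$ be a linear MDS code of dimension $K$. Thus arbitrary values on any $K$ positions extend to a unique codeword. Let $\mathcal C^L$ be the space of $L\times N$ matrices whose rows lie in $\mathcal C$. For a Polynomial code, the workers' correct answers are the columns of a matrix $\mathbf D\in\mathcal C^L$, where $\mathcal C$ is a generalized Reed-Solomon (GRS) code [3].

The decoder sees only $\mathbf R=\mathbf D+\mathbf E$. The nonzero columns of $\mathbf E$ are indexed by a uniformly random $t$-set $T\subseteq[N]$. Hence $\mathbf R$ lies in the subspace
$$V_T\triangleq\mathcal C^L+\{\text{matrices that are zero outside the columns }T\},$$
which has codimension $c$ in $\mathbb F^{L\times N}$. We use the two error models of [3], with $\mathbf D$ independent of $(T,\mathbf E)$.

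- *Gaussian model (GRE).* Here $\mathbb F=\mathbb R$, the entries of $\mathbf E$ in the columns $T$ are i.i.d. nondegenerate Gaussians, and $\mathbf D$ has any density on $\mathcal C^L$.
- *Uniform model (UREF).* Here $\mathbb F=\mathbb F_q$, the columns $T$ of $\mathbf E$ are independent uniform nonzero vectors, and $\mathbf D$ is uniform.

The randomness of $\mathbf D$ prevents a decoder from being tailored to one codeword. It plays no role for decoders that use only the syndromes.

### C. Zero-Test Decoders

**Definition 1.** A *$(Q,d)$-decoder* is a decision tree of depth at most $Q$. Each internal node asks whether a polynomial of degree at most $d$ vanishes at $\mathbf R$. Each leaf declares failure or returns a matrix $\hat{\mathbf E}$ of rational functions of $\mathbf R$ whose numerators have degree at most $d$. The decoder succeeds if $\hat{\mathbf E}=\mathbf E$. The tree may be random and may depend arbitrarily on $\mathcal C$, $L$ and $t$. We denote by $Q^*(d)$ the least $Q$ for which some $(Q,d)$-decoder succeeds with probability at least $1/2$ under the GRE model.

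The pivots in Gaussian elimination are ratios of minors. Rank computations on linear systems with $s$ columns and entries of degree $d_0$ in $\mathbf R$ therefore use tests of degree at most $sd_0$. In particular, the rank tests and the Chien search of the collaborative Peterson algorithm can be carried out in degree at most $N-K$. Once $K$ correct columns are known, $\mathbf E$ is a linear function of $\mathbf R$.

Some restriction on comparisons is necessary when only tests are counted. With unrestricted sign tests, point location in a hyperplane arrangement [13] gives a decoding tree of depth polynomial in $LN$.

## III. Low-Degree Polynomials Vanish on Few Error Patterns

A polynomial *vanishes on* a subspace if its restriction to that subspace is the zero polynomial.

**Definition 2.** Let $\mu(d)$ be the largest number of subspaces $V_T$, with $|T|=t$, on which one nonzero polynomial of degree at most $d$ can vanish.

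Clearly $\mu(d)\ge1$. We prove three upper bounds. Extending the field preserves the MDS property and cannot decrease $\mu(d)$, so in this section we assume that $\mathbb F$ is infinite.

### A. Leading Forms

A polynomial on $\mathbb F^{L\times N}$ *involves* a column if a variable of that column occurs in it. It is *invariant* if adding an element of $\mathcal C^L$ to its argument never changes its value. Partial derivatives of invariant polynomials are invariant.

**Lemma 3.** *A nonconstant invariant polynomial involves at least $K+1$ columns.*

*Proof.* Suppose that an invariant $\Psi$ involves at most $K$ columns. Any $\mathbf U$ can be made zero on these columns by subtracting an element of $\mathcal C^L$. Hence $\Psi(\mathbf U)=\Psi(\mathbf 0)$. ∎

Let $P\neq0$ have degree at most $d$. Its Hasse derivatives $P^{(a)}$ are defined by
$$P(\mathbf X+\mathbf U)=\sum_a P^{(a)}(\mathbf X)\,\mathbf U^a ,$$
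where $a$ ranges over $L\times N$ arrays of nonnegative integers. The sum of the entries of $a$ is $|a|$, and $a$ *touches* the columns that $\mathbf U^a$ involves. Let $m_T$ be the least $|a|$ such that $P^{(a)}$ does not vanish on $V_T$. Then $m_T\le d$, and $m_T\ge1$ exactly when $P$ vanishes on $V_T$.

**Lemma 4.** *Suppose that $m_T\geq 1$. For every $\mathbf X\in V_T$, the form*
$$\Phi_{\mathbf X}(\mathbf U)\triangleq\sum_{|a|=m_T}P^{(a)}(\mathbf X)\,\mathbf U^a$$
*is invariant and involves no column of $T$. In particular, $P^{(a)}$ vanishes on $V_T$ whenever $|a|\le m_T$ and $a$ touches a column of $T$.*

*Proof.* Let $\mathbf W\in V_T$, and consider the coefficient of $s^{m_T}$ in $P(\mathbf X+s\mathbf W+s\mathbf U)$. Expansion around $\mathbf X$ shows that it is $\Phi_{\mathbf X}(\mathbf U+\mathbf W)$. All derivatives of order below $m_T$ are zero at $\mathbf X+s\mathbf W\in V_T$, so expansion around that point shows that it is $\Phi_{\mathbf X}(\mathbf U)$. Thus $\Phi_{\mathbf X}$ is unchanged by translations in $V_T$, which gives all the claims. ∎

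By the definition of $m_T$, some $\Phi_{\mathbf X}$ is nonzero. We call it a *leading form* of $P$ at $T$.

### B. A Bound for All Parameters

**Lemma 5.** *Let $m\ge1$, and let $\mathcal T$ be a family of $t$-sets with $m_T\ge m$. If $m>1$, assume that the characteristic is zero or exceeds $d$. Then there are polynomials $f_T$, $T\in\mathcal T$, such that:*

1. *$f_T$ is a product of at most $\lceil K/m\rceil$ Hasse derivatives of $P$ of positive order and $t$ linear forms in the first row;*
2. *$f_T$ does not vanish on $V_T$;*
3. *$f_T$ vanishes on $V_{T'}$ for all $T'\in\mathcal T\setminus\{T\}$ with $m_{T'}\ge m_T$.*

*Proof.* Let $\Phi$ be a leading form at $T$. We claim that, for any set $I$ of fewer than $K$ columns, some monomial of $\Phi$ involves at least $k=\min\{m,K-|I|\}$ columns outside $I$.

Starting with $\Phi$, pick $k$ variables one at a time. Each must occur in the current form, and its column must lie outside $I$ and differ from the columns already picked. After each pick except the last, differentiate with respect to the variable picked. The assumption on the characteristic keeps the current form nonzero. At each pick it is invariant and has positive degree, since $k\le m_T$. Fewer than $K$ columns are excluded, so Lemma 3 makes every pick possible. Some monomial of $\Phi$ then contains all $k$ variables, proving the claim.

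Repeated use of the claim gives a set $\mathcal A$ of at most $\lceil K/m\rceil$ exponents of monomials of $\Phi$ that together touch at least $K$ columns. Let $I_T$ consist of $K$ of these columns. By Lemma 4, $I_T\cap T=\emptyset$.

For $j\in T$, let $\ell_j(\mathbf X)$ be $\mathbf X(1,j)$ minus the $j$th symbol of the codeword that agrees with the first row of $\mathbf X$ on $I_T$. Whenever $T'\cap I_T=\emptyset$, we have
$$\ell_j(\mathbf D+\mathbf E)=\mathbf E(1,j)\quad\text{for }\mathbf D\in\mathcal C^L\text{ and }\mathbf E\text{ supported on }T'. \tag{1}$$
Define
$$f_T\triangleq\prod_{a\in\mathcal A}P^{(a)}\prod_{j\in T}\ell_j .$$
No factor vanishes on $V_T$, so neither does the product.

Now let $T'\ne T$ and $m_{T'}\ge m_T$. If $T'$ meets $I_T$, some $a\in\mathcal A$ touches $T'$, and $P^{(a)}$ vanishes on $V_{T'}$ by Lemma 4. Otherwise, (1) shows that $\ell_j$ vanishes on $V_{T'}$ for any $j\in T\setminus T'$. ∎

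We now restrict these polynomials to an affine space of dimension $c$. The triangular independence argument below is the one used by Rónyai, Babai and Ganapathy to count zero patterns [14].

**Theorem 6.** *Under the assumptions of Lemma 5, with $\Delta=\lceil K/m\rceil(d-1)+t$,*
$$|\mathcal T|\le\min\left\{\binom{\Delta+c}{c},\ d\binom{\Delta+c-1}{c-1}\right\}. \tag{2}$$
*In particular, over every field,*
$$\mu(d)\le d\binom{K(d-1)+t+c-1}{c-1}\le d^{\,c}N^{c-1}. \tag{3}$$

*Proof.* Finitely many subspaces of equal dimension over an infinite field have a common complement. Choose $\mathbf G\in\mathbb F^{\rho\times N}$ whose rows span a complement of $\mathcal C+\mathbb F^T$ for every $T\in\mathcal T$, where $\mathbb F^T$ denotes the vectors supported on $T$. Then
$$\mathbb F^{L\times N}=V_T\oplus\{\mathbf Z\mathbf G:\mathbf Z\in\mathbb F^{L\times\rho}\}.$$
Let $\pi_T$ be the associated projection onto $V_T$. Each $f_T\circ\pi_T$ is nonzero, so there is an $\mathbf X_0$ with
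$$P(\mathbf X_0)\prod_{T\in\mathcal T}f_T(\pi_T\mathbf X_0)\ne0 .$$
For any polynomial $f$, put $\tilde f(\mathbf Z)=f(\mathbf X_0+\mathbf Z\mathbf G)$, a polynomial in $c$ variables. Define $\mathbf Z_T$ by $\mathbf X_0+\mathbf Z_T\mathbf G=\pi_T\mathbf X_0$. Then $\tilde P\neq0$, and $\tilde P(\mathbf Z_T)=0$ for all $T\in\mathcal T$.

The $\tilde f_T$ are linearly independent modulo $\tilde P$. Indeed, suppose that a nontrivial combination $\sum_T\beta_T\tilde f_T$ is a multiple of $\tilde P$. Among the sets with nonzero coefficient, choose $T'$ with $m_{T'}$ largest. Evaluation at $\mathbf Z_{T'}$ gives $\beta_{T'}\tilde f_{T'}(\mathbf Z_{T'})=0$, a contradiction.

Each $\tilde f_T$ has degree at most $\Delta$, which gives the first bound in (2). Modulo $\tilde P$, the polynomials of degree at most $\Delta$ form a space whose dimension is the number of monomials with degree in $(\Delta-\deg\tilde P,\Delta]$. This gives the second bound. For (3), take $m=1$ and use $\binom{\Delta+c-1}{c-1}\le(\Delta+1)^{c-1}\le(Nd)^{c-1}$. ∎

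For $d=L=1$, the first bound in (3) is $\binom{N-K-1}{t}$, and a parity check of weight $K+1$ attains it.

### C. A Bound for Many Rows

When $L$ is large, the symmetry between the rows gives a stronger bound. The first step of the proof is the standard passage to a highest weight vector for $GL_L$, which we carry out directly.

**Theorem 7.** *Over every field,*
$$\mu(d)\le\left(8\left(1+\frac{Nd}{L^2}\right)\right)^{c}. \tag{4}$$

*Proof.* Let $\mathcal T$ be a family attaining $\mu(d)$. Let $\mathcal J\ne\{0\}$ be the space of polynomials of degree at most $d$ that vanish on every $V_T$, $T\in\mathcal T$. Invertible row operations preserve each $V_T$, and hence $\mathcal J$. By scaling rows, we see that $\mathcal J$ is spanned by polynomials that are homogeneous in each row. Choose such a $P\ne0$, with row degrees $d_1,\dots,d_L$, that minimizes $\sum_l l\,d_l$.

For $k<l$, adding $s$ times row $k$ to row $l$ turns $P$ into $P+\sum_{i\ge1}s^iP_i$. Each $P_i$ lies in $\mathcal J$ and is homogeneous in each row. If it were nonzero, its value of $\sum_l l\,d_l$ would be smaller by $i(l-k)$. Therefore $P$ is unchanged when multiples of earlier rows are added to later rows.

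Apply the proof of Theorem 6 to this $P$ with $m=1$. Let $\delta_k$ be the total degree of $P(\mathbf X+\mathbf Z\mathbf G)$ in rows $k,\dots,L$ of $\mathbf Z$, with $\mathbf X$ indeterminate. Setting $d_l=0$ for $l>L$, we claim that
$$\delta_k\le d_k+\dots+d_{k+\rho-1}. \tag{5}$$
This is immediate if $k+\rho-1\ge L$. Otherwise, take any $\mathbf Z$ whose rows $k,\dots,k+\rho-1$ form a basis of $\mathbb F^\rho$, and multiply its rows $k,\dots,L$ by $s$. Each row after the basis rows is a combination of them, with coefficients independent of $s$. Subtracting the corresponding combinations of rows of $\mathbf X+\mathbf Z\mathbf G$ leaves $P$ unchanged. Afterwards, only rows $k,\dots,k+\rho-1$ depend on $s$, so the degree in $s$ is at most the right side of (5). Such $\mathbf Z$ are Zariski dense, and (5) follows.

Give weight $l$ to each variable in row $l$ of $\mathbf Z$. The weighted degree of $P(\mathbf X+\mathbf Z\mathbf G)$ is at most $\sum_k\delta_k\le\rho d$. The same holds for $P^{(a)}(\mathbf X_0+\mathbf Z\mathbf G)$, which is the coefficient of $\mathbf U^a$ in $P(\mathbf X_0+\mathbf U+\mathbf Z\mathbf G)$. The linear factors of $f_T$ use only the first row. Hence every $\tilde f_T$ has weighted degree at most $K\rho d+t\le\rho Nd$.

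To count the monomials of at most this weight, attach a unit cube to each exponent vector. The $c$ weights have sum at most $\rho L^2$ and product $(L!)^\rho$. The cubes therefore lie in a simplex of volume
$$\frac{(\rho Nd+\rho L^2)^c}{c!\,(L!)^\rho}\le\left(\frac{e^2(\rho Nd+\rho L^2)}{cL}\right)^c=\left(e^2\left(1+\frac{Nd}{L^2}\right)\right)^c .$$
Since the $\tilde f_T$ are linearly independent and $e^2<8$, this proves (4). ∎

### D. A Bound for Large Gaps

When $\rho$ is large, we remove $j$ positions from the faulty set. A polynomial that vanishes on many extensions of the smaller set must have high multiplicity there, and high multiplicity strengthens (2).

**Theorem 8.** *Suppose that the characteristic is zero or exceeds $d$. For $1\le j<t$ and $c'=L(\rho+j)$,*
$$\frac{\mu(d)}M\le \exp\left(-\frac{Kj}{8N}\right)+\binom N{t-j}^{-1}\left(e\left(1+\frac{3Nd/j+t}{c'}\right)\right)^{c'}. \tag{6}$$

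*Proof.* Fix $P\neq0$ of degree at most $d$, and set $m=\lceil Kj/(2N)\rceil$. Generate a uniform $t$-set $T$ by choosing a uniform $(t-j)$-set $S$ and then drawing $j$ further columns without replacement. We bound the probability that $P$ vanishes on $V_T$.

*Case (i): $m_S\ge m$.* Apply the first bound in (2) with $t-j$ and $c'$ in place of $t$ and $c$. We have $\lceil K/m\rceil\le3N/j$ and $\binom{\Delta+c'}{c'}\le(e(1+\Delta/c'))^{c'}$. So the probability of this case is at most the second term of (6).

*Case (ii): $m_S<m$.* If $m_S=0$, then $P$ does not vanish on $V_T\supseteq V_S$. Otherwise, start with a leading form $\Psi=\Phi_{\mathbf X}$ at $S$ and update it during the draws. Call a draw a *hit* if $\Psi$ involves the drawn column. After a hit, differentiate repeatedly with respect to the first variable of that column that still occurs in $\Psi$, until none occurs. The form stays nonzero and invariant, and it involves no column of $S$ and no column already drawn.

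While $\Psi$ is nonconstant, Lemma 3 shows that the next draw is a hit with conditional probability at least $K/N$. If $\Psi$ becomes constant, count all remaining draws as hits. The number of hits then stochastically dominates a binomial variable with parameters $j$ and $K/N$.

Suppose that $P$ vanishes on $V_T$. Then $P(\mathbf X+s\mathbf U)=0$ for all $\mathbf U\in V_T$, so the initial $\Psi$ vanishes on $V_T$. All the derivatives are taken along directions in $V_T$, so every later $\Psi$ vanishes there as well. Thus $\Psi$ never becomes a nonzero constant. Each hit lowers its degree, so the number of hits is less than $m_S\le m-1<Kj/(2N)$. By the Chernoff bound, this has probability at most $\exp(-Kj/(8N))$. ∎

## IV. Decoding Algorithms

The two decoders in this section provide the matching upper bounds under the GRE model. Given $T$, the matrix $\mathbf R$ has a density on $V_T$. Hence, with probability one, a fixed polynomial is zero at $\mathbf R$ only if it vanishes on $V_T$.

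### A. Collaborative Peterson's Algorithm with Trial Erasures

The first decoder combines Prange's guessing of error positions [15] with the algorithm of [3].

**Theorem 9.** *If $\mathcal C$ is a real GRS code, $t\ge c$ and $d\ge c$, then*
$$Q^*(d)\le 4NM\Big/\binom{K+\rho+c}{c}.$$

*Proof.* Let $\alpha_j$ be the evaluation points. One trial consists of the following steps.

1. Erase a uniformly random set $J$ of $t-c$ columns. The punctured code has syndromes $S^{(l)}_i=\sum_{j\notin J}w_j\mathbf R(l,j)\alpha_j^i$ for $0\le i<\rho+c$, where all $w_j\ne0$.
2. With $\lambda_c=1$, solve the $c$ equations $\sum_{k=0}^c\lambda_kS^{(l)}_{i+k}=0$, where $l\in[L]$ and $0\le i<\rho$. Abandon the trial if the system is singular.
3. Find the $j\notin J$ with $\sum_k\lambda_k\alpha_j^k=0$. If there are exactly $c$ of them, add them to $J$ to obtain $\hat T$. Otherwise abandon the trial.
4. If $\mathbf R\in V_{\hat T}$, return the corresponding error matrix.

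By Cramer's rule, a trial uses at most $1+N+c\le2N$ tests of degree at most $c$. If $\hat T\ne T$, then $V_T\not\subseteq V_{\hat T}$, because $\mathcal C$ has no nonzero word of weight at most $t+1$. So a wrong set is accepted with probability zero.

If $J\subseteq T$, the coefficients of $\prod_{j\in T\setminus J}(z-\alpha_j)$ solve the system. Its matrix is the product of $(w_j\mathbf E(l,j)\alpha_j^i)_{(l,i),j}$ and the invertible Vandermonde matrix $(\alpha_j^k)_{j,k}$, where $j\in T\setminus J$ and $0\le k<c$. Split $T\setminus J$ into $L$ groups of size $\rho$, and let row $l$ of $\mathbf E$ be the indicator of group $l$. The first factor then becomes block diagonal with invertible blocks. Its determinant is therefore a nonzero polynomial in $\mathbf E$, and the trial succeeds with probability one.

Finally, $J\subseteq T$ has probability $p=\binom{K+\rho+c}{c}/M$. Hence $\lceil1/p\rceil\le2/p$ trials succeed with probability at least $1-1/e$. ∎

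### B. Decoding with Tests of High Degree

**Theorem 10.** *Let $\mathcal C$ be any real MDS code, and let $d=L(N-K)\lceil M^{1/c}\rceil$. Then $Q^*(d)\le N+\lceil\log d\rceil$.*

*Proof.* Let $n=L(N-K)$. The polynomials of degree at most $d$ in the $n$ syndromes form a space of dimension $\binom{d+n}{n}$. Vanishing on one $V_T$ imposes $\binom{d+n-c}{n-c}$ linear conditions. The ratio of these numbers is
$$\prod_{i=0}^{c-1}\frac{d+n-i}{n-i}>\left(\frac dn\right)^c\ge M .$$
So some $P\ne0$ vanishes on every $V_T$.

Choose real constants $\gamma_a$ such that, for every $T$ and every set $\mathcal A$ of exponents with $|a|\le d$, the sum $\sum_{a\in\mathcal A}\gamma_aP^{(a)}$ vanishes on $V_T$ only if each of these $P^{(a)}$ does. This excludes only finitely many proper subspaces of choices.

The decoder finds $m_T\in[d]$ by binary search, testing the sums for $\mathcal A=\{a:|a|\le k\}$. For each column $i$, it then tests the sum over the $a$ that touch $i$ and have $|a|=m_T$. By Lemmas 3 and 4, with probability one at least $K+1$ columns give a nonzero value, and none of them is in $T$. Interpolation from $K$ of them recovers $\mathbf E$. ∎

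## V. Analysis of the Probability of Success and the Number of Tests

### A. Probability of Success

We pass from $\mu(d)$ to decoders by the generic-path argument of algebraic complexity theory [16].

**Theorem 11.** *For every MDS code, a $(Q,d)$-decoder succeeds with probability at most $(Q+t+1)\mu(d)/M$ under the GRE model, and at most $(Q+t+1)(\mu(d)/M+3d/q)$ under the UREF model. In particular,*
$$Q^*(d)\ge\frac{M}{2\mu(d)}-t-1. \tag{7}$$

*Proof.* It suffices to treat a deterministic tree that never tests the zero polynomial. Follow the path on which every answer is "nonzero", and list the polynomials tested on it. Let $J$ be the set of columns in which the output at its leaf has a numerator that is not the zero polynomial, with $J=\emptyset$ for a failure leaf. If $|J|>t$, add to the list $t+1$ such numerators from distinct columns.

Call $T$ exceptional if $T=J$ or if a listed polynomial vanishes on $V_T$. There are at most $(Q+t+1)\mu(d)$ exceptional sets. Suppose that $T$ is not exceptional and that no listed polynomial is zero at $\mathbf R$. Then the decoder reaches this leaf. Its output, if there is one, either has more than $t$ nonzero columns or is zero in a column of $T$. In both cases it is wrong.

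It remains to bound the probability that a listed polynomial is zero at $\mathbf R$ when $T$ is not exceptional. Under the GRE model it is zero. Under the UREF model we may assume $q>t$, since otherwise the claim is trivial. Then $\mathbf R$ is uniform on $V_T$, conditioned on an event of probability $(1-q^{-L})^t>1/3$. The Schwartz-Zippel lemma gives a bound of $3d/q$ for each listed polynomial. ∎

For example, take $N=1000$, $K=980$, $L=4$ and $d=20$. Collaborative decoding corrects $16$ errors. By (3) and (7), correcting $19$ errors requires more than $10^{26}$ tests.

### B. Number of Tests

**Theorem 12.** *The following hold for real GRS codes with arbitrary evaluation points. All the lower bounds, and the upper bounds in (d) and (e), hold for every real MDS code.*

*(a) Fix $L$, $\delta>0$ and an integer $A\ge1$. There is a $\kappa_0<1$ such that, if $K/N\ge\kappa_0$, $t\ge t_{\max}+\delta(N-K)$ and $d\le A(N-K)$, then $Q^*(d)\ge2^{\Omega(N-K)}$ as $N-K\to\infty$.*

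*(b) Let $t=N-K-1\to\infty$ and $L\le d=O(t)$. If $t=o(N)$ and $L/t\to x\in[0,1)$, then $Q^*(d)=M^{1-x+o(1)}$. If $K/N\to\kappa\in(0,1)$ and $L=o(N)$, then $Q^*(d)\ge M^{1-o(1)}$.*

*(c) Fix $N-K$, $L$, $t\ge t_{\max}$ and $d\ge c$. Then $Q^*(d)=\Theta(N^{1+(L+1)(t-t_{\max})})$ as $N\to\infty$.*

*(d) Fix $L$ and $\kappa\in(0,1)$. There is a constant $B$ such that the following holds for every sufficiently small fixed $\epsilon>0$. Put $W=2^{h(\kappa)/(L\epsilon)}$, and let $N\to\infty$ with $K/N\to\kappa$ and $\rho/N\to\epsilon$. Then*
$$Q^*(d)\ge2^{\Omega(N)}\ \text{ if } d\le\epsilon^3WN/B,\qquad Q^*(d)=O(N)\ \text{ if } d\ge BWN .$$

*(e) Let $N\to\infty$ with $K/N\to\kappa\in(0,1)$. If $c=o(N/\log N)$ and $d=N^{O(1)}$, then $Q^*(d)\ge M^{1-o(1)}$. If $c=\Omega(N/\log N)$ and $L=N^{O(1)}$, then $Q^*(d)=O(N)$ for some $d=N^{O(1)}$.*

*Proof.* Each lower bound follows from (7) and an estimate of $\mu(d)$.

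(a) Put $r=N-K$, and apply (6) with $j=\lfloor\delta r/2\rfloor$. For large $r$ we have $\delta r/4\le j<t$ and
$$t-j-c'=(L+1)(t-t_{\max}-j)\ge\delta r .$$
In particular, $j\le c'\le r$. The quantity raised to the power $c'$ in (6) is at most $B_0N/r$, for a constant $B_0\ge1$ depending only on $A$ and $\delta$. Since $\binom N{t-j}\ge(N/r)^{t-j}$, the second term of (6) is at most $B_0^r(r/N)^{\delta r}$. This is at most $2^{-r}$ when $\kappa_0$ is close enough to one. The first term is at most $e^{-\delta r/64}$ when $\kappa_0\ge1/2$.

(b) Here $c=L$, and eventually $L\le t$. By (4),
$$\log\mu(d)\le L\log\frac Nt+O\!\left(L\log\frac{2t}L\right).$$
The last term is $O(t)$, and it is $o(t)$ if $L=o(t)$. At a fixed rate with $L=o(N)$, this gives $\log\mu(d)=o(N)=o(\log M)$.

If $t=o(N)$, then $\log M=(1+o(1))\,t\log(N/t)$ and $\log(N/t)\to\infty$. Hence $\mu(d)\le M^{x+o(1)}$. Theorem 9 gives the matching upper bound, because $N=M^{o(1)}$ and $\binom{K+1+L}{L}\ge(K/t)^L=M^{x+o(1)}$.

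(c) We have $M=\Theta(N^t)$, and (3) gives $\mu(d)=O(N^{c-1})$. Thus $Q^*(d)=\Omega(N^{t-c+1})$. Theorem 9 gives $Q^*(d)=O(N^{t-c+1})$.

(d) Apply (6) with $j=\lfloor\epsilon^2N\rfloor$. As $N\to\infty$,
$$\binom N{t-j}^{1/c'}\to2^{\frac{h(\kappa+\epsilon+\epsilon^2)}{L\epsilon(1+\epsilon)}},\qquad M^{1/c}\to2^{\frac{h(\kappa+\epsilon)}{L\epsilon}} .$$
Since $h$ is Lipschitz near $\kappa$, both limits are $\Theta(W)$, with constants independent of $\epsilon$. The upper bound follows from Theorem 10, because $Q^*$ is nonincreasing in $d$.

If $d\le\epsilon^3WN/B$, the quantity raised to the power $c'$ in (6) is at most $e(1+1/\epsilon+3W/B)+o(1)$. For large $B$ and small $\epsilon$, this is eventually at most $\frac12\binom N{t-j}^{1/c'}$. Both terms of (6) are then $2^{-\Omega(N)}$.

(e) If $c=o(N/\log N)$, then $t/N\to1-\kappa$ and $\log M=\Theta(N)$, while (3) gives $\log\mu(d)\le c\log(Nd)=o(N)$. If $c=\Omega(N/\log N)$, then $M^{1/c}\le2^{N/c}=N^{O(1)}$, and Theorem 10 applies. ∎

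By Theorem 11, the lower bounds of Theorem 12 also hold under the UREF model when $q\ge3dM$. In (a) and (d), the characteristic must in addition exceed $d$.
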